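# Mean Field for Markov Decision Processes: a Proof by Backward Induction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gast, Gaujal and Le Boudec showed that the optimal reward of a Markov decision process with $N$ objects converges to the optimal reward of a controlled ordinary differential equation. Their setting has finitely many states per object, a finite horizon, vanishing intensity, a second moment bound on the transitions, and bounded Lipschitz drift and reward. We prove this theorem, under the same assumptions, with one estimate over a single time slot and one induction on the Bellman equations. The upper and lower bounds come from the same inequality. The error is explicit, and is of the optimal order $N^{-1/2}$ under the usual $1/N$ scaling when both systems start from the same state.

**Key-words:** Mean Field, Markov Decision Process, Optimal Control, Dynamic Programming.

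## 1 Introduction

This paper gives a short proof of the mean field limit theorem for centrally controlled Markov decision processes.

Take $N$ objects, each with finitely many states, and a controller who sees only how many objects are in each state. Her actions affect the transitions and earn her a reward. When only a small fraction of the objects move at each step, the proportions follow approximately a controlled ordinary differential equation (ODE). The main theorem of Gast, Gaujal and Le Boudec [7, Theorem 2] says that this approximation commutes with optimization: the optimal value for $N$ objects tends to the optimal value for the ODE.

The proof in [7] compares trajectories. It uses one auxiliary system for the upper bound and another for the lower bound. These are handled by three intermediate theorems, which rest on two maximal inequalities, Grönwall's lemma and an approximation of piecewise Lipschitz controls by step functions.

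### Contributions

We compare the two Bellman equations instead. Two observations make this possible.

The first is that both equations can be written as suprema over the *same set*. During a time slot the ODE uses a function $\alpha$ of time, whereas the finite system uses a single action. We let the finite system play $\alpha(U)$, where $U$ is a uniform time in the slot. Its optimal value is unchanged, and integrals over the slot become expectations.

The second is that all the errors can be absorbed in the quantity
$$\rho(m,x)=\sqrt{\|m-x\|^2+\varepsilon^2},$$
where $m$ and $x$ are the states of the two systems and $\varepsilon\to0$ as $N\to\infty$. Expanding a square shows that, in a slot of length $h$, the mean of $\rho$ grows by a factor at most $1+O(h)$.

The familiar induction which shows that a value function is Lipschitz now applies, with $\rho$ in place of the distance, and proves the theorem. The whole argument is in Sections 5.1 and 5.2. It uses no auxiliary process, martingale, approximation of controls, compactness or viscosity solution.

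The same one-slot estimate also gives asymptotically optimal policies. The randomized policy above needs no further assumption. For the deterministic policy of [7] we assume that the reward is continuous in the action, and we show that the conclusion can fail otherwise.

### Related Work

Limit theorems for related models in continuous time have been proved in several ways. Kolokoltsov [9] compares generators, for smooth data. Cecchin [4] obtains the rate $N^{-1/2}$ for Lipschitz data through viscosity solutions, and remarks that the method of [9] can also be adapted to give it. Bäuerle and Höfer [3] use weak convergence and relaxed controls.

The closest estimate to ours is due to Averboukh ([1, Lemma 2], [2, Lemma 4]), who follows Krasovskii and Subbotin [10]. He bounds the one-step growth of the mean square distance between two controlled systems, and obtains a square root error. Inequality (8) below is a computation of this kind. In [1, 2] the estimate is iterated along a guide process: an extremal shift strategy is built for each of the two bounds, and the mesh of a time partition is then sent to zero. These constructions are not needed here.

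When the limit is itself in discrete time, Bellman equations are compared directly by Gast and Gaujal [6], Motte and Pham [13], and Laurière and Talbi [12]. In [12], the two suprema are identified and the mean fluctuations of the successive steps are added up. Such a sum is too large in our regime, where there are typically $N$ steps, each with a fluctuation of order $1/N$. With $\rho$, it is the variances that add up.

Comparing two value functions at distinct points is the doubling of variables used by Crandall and Lions [5], and smoothing the norm is a standard device. Sampling a uniform time in each step comes from randomized Euler schemes [8, 11]. We claim none of these ideas, nor the exponent $1/2$. Our contribution is their combination into a single induction.

### Structure of the paper

Section 2 recalls the model. Section 3 states the results and the lemma behind them, and Section 4 gives three examples. Section 5 contains the proofs and Section 6 concludes.

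## 2 Notations and Definitions

The model and the assumptions are those of [7].

### 2.1 System with $N$ Objects

Each object has a state in $\mathcal S=\{1,\dots,S\}$. Let $\mathcal P\subset\mathbb R^S$ be the simplex of probability vectors, with the Euclidean norm, and let $\mathcal P^N$ be the finite set of its points with coordinates in $\frac1N\mathbb Z$. The *occupancy measure* $M^N(k)\in\mathcal P^N$ lists the proportions of objects in each state at step $k$.

Actions belong to a compact metric space $(\mathcal A,d)$. Under action $a$, the configuration of the objects moves from $y\in\mathcal S^N$ to $y'$ with probability $\Gamma^N(y,y',a)$. This kernel is invariant under relabeling of the objects. Two configurations with the same occupancy measure $m$ differ by a relabeling, so the law of the next occupancy measure $M'$ depends only on $m$ and $a$. We write $\mathbb E_{m,a}$ for the expectation over this step. The *drift* is
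$$F^N(m,a)=\mathbb E_{m,a}[M'-m].$$

### 2.2 Action, Reward and Policy

A step lasts for a time $I(N)\in(0,1)$, called the *intensity*, and earns $I(N)\,r(m,a)$. The kernel and the reward are understood to be Borel in the action. We fix a horizon $T>0$ and put $H^N=\lfloor T/I(N)\rfloor$.

A *policy* $\pi$ is a sequence of maps $\pi_k:\mathcal P^N\to\mathcal A$. Starting from $M^N(0)=m$, its value and the optimal value are
$$V^N_\pi(m)=\mathbb E\sum_{k=0}^{H^N}I(N)\,r\big(M^N(k),\pi_k(M^N(k))\big),\qquad V^N_*(m)=\sup_\pi V^N_\pi(m).\tag{1}$$

### 2.3 Limiting System (Mean Field Limit)

An *action function* is a piecewise Lipschitz map $\alpha$ from a time interval to $\mathcal A$. Given $x\in\mathcal P$, let $x_t=\phi_t(x,\alpha)$ be the unique solution in $\mathcal P$ of
$$x_t=x+\int_0^tf(x_s,\alpha(s))\,ds,\tag{2}$$
where $f$ is the limiting drift of (A2) below. The value of $\alpha$ and the optimal value are
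$$v_\alpha(x)=\int_0^Tr(x_s,\alpha(s))\,ds,\qquad v_*(x)=\sup_\alpha v_\alpha(x).\tag{3}$$

### 2.4 Summary of Assumptions

The sequences $I(N)$, $I_0(N)$, $I_1(N)$ and $I_2(N)$ tend to $0$, and the bounds below hold for all states and actions.

**(A0) (Symmetry)** The kernel $\Gamma^N$ is invariant under relabeling of the objects.

**(A1) (Transitions)** The number $\Delta$ of objects that change state in one step satisfies
$$\mathbb E_{m,a}\Delta\le NI_1(N),\qquad\mathbb E_{m,a}\Delta^2\le N^2I(N)I_2(N).$$

**(A2) (Drift)** There is a function $f$ on $\mathcal P\times\mathcal A$ with $\|f\|\le L_2$ and
$$\|F^N(m,a)-I(N)f(m,a)\|\le I(N)I_0(N).$$

**(A3) (Lipschitz continuity)** The reward is bounded by $\|r\|_\infty<\infty$, and
$$\begin{aligned}
\|F^N(m,a)-F^N(m',a)\|&\le L_1I(N)\|m-m'\|,\\
\|f(m,a)-f(m',a')\|&\le K\big(\|m-m'\|+d(a,a')\big),\\
|r(m,a)-r(m',a)|&\le K_r\|m-m'\|.
\end{aligned}$$

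An object that changes state moves the occupancy measure by a vector of norm $\sqrt2/N$. Hence (A1) gives
$$\mathbb E_{m,a}\|M'-m\|^2\le2I(N)I_2(N).\tag{4}$$
The bounds involving $I_1$ and $L_1$ will not be used.

## 3 Mean Field Convergence

### 3.1 Main Results

Define
$$\begin{gathered}
\lambda=2K+2,\qquad\varepsilon(N)=I_0(N)+\sqrt{2I_2(N)}+L_2\sqrt{I(N)},\\
B(N,\delta)=K_re^{\lambda(T+1)}\big(\delta+\varepsilon(N)\big)+\|r\|_\infty I(N).
\end{gathered}\tag{5}$$
Then $B(N,\delta)\to0$ as $N\to\infty$ and $\delta\to0$. The first result is the main theorem of [7], with an error bound.

**Theorem 1 (Optimal System Convergence).** *Assume (A0) to (A3). For all $N$, $m\in\mathcal P^N$ and $x\in\mathcal P$,*
$$|V^N_*(m)-v_*(x)|\le B(N,\|m-x\|).\tag{6}$$
*In particular, $V^N_*(M^N(0))\to v_*(m_0)$ almost surely [resp. in probability] whenever $M^N(0)\to m_0$ almost surely [resp. in probability].*

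The proof is in Section 5.2.

The next two results concern policies and play no part in that proof. An action function $\alpha$ on $[0,T]$, extended by $\alpha(T)$ after time $T$, can drive the finite system in two ways.

- The *sampled policy* plays $\alpha(kI(N)+U_k)$ at step $k$, where the $U_k$ are independent and uniform on $[0,I(N)]$. Its value is denoted by $\widetilde V^N_\alpha$.
- The *grid policy*, which is the one used in [7], plays $\alpha(kI(N))$. Its value is denoted by $V^N_\alpha$.

**Theorem 2.** *Assume (A0) to (A3). For every action function $\alpha$ and all $N$, $m\in\mathcal P^N$ and $x\in\mathcal P$,*
$$|\widetilde V^N_\alpha(m)-v_\alpha(x)|\le B(N,\|m-x\|).$$
*Let $\hat M^N$ be the affine interpolation of the points $(kI(N),M^N(k))$ under the sampled policy, started from $m$. Then for all $\eta>0$,*
$$\mathbb P\Big\{\sup_{0\le t\le T}\|\hat M^N(t)-\phi_t(x,\alpha)\|>\eta\Big\}\le\frac{4e^{2\lambda(T+1)}\big(\|m-x\|^2+\varepsilon(N)^2\big)}{\eta^2}.$$

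**Corollary 3 (Asymptotically Optimal Policies).** *Assume (A0) to (A3).*

*(i) If $v_\alpha(m_0)\ge v_*(m_0)-\eta$, then $\widetilde V^N_\alpha(m)\ge V^N_*(m)-\eta-2B(N,\|m-m_0\|)$ for all $m\in\mathcal P^N$.*

*(ii) Suppose also that $r$ is continuous in the action, and that $M^N(0)\to m_0$ almost surely [resp. in probability]. Then $V^N_\alpha(M^N(0))\to v_\alpha(m_0)$ in the same sense, for every action function $\alpha$. If $\alpha$ is optimal from $m_0$, then $V^N_*(M^N(0))-V^N_\alpha(M^N(0))\to0$ in the same sense.*

These are proved in Sections 5.3 and 5.4. Continuity of the reward is invoked in [7, Section 2.2], but is not listed in (A0) to (A3). Section 4.3 shows that (ii) can fail without it.

### 3.2 Derivation of Main Results

Fix $N$, write $h=I(N)$, $H=H^N$ and $\varepsilon=\varepsilon(N)$, and set
$$\rho(m,x)=\sqrt{\|m-x\|^2+\varepsilon^2}.$$

#### 3.2.1 One Time Slot

Let $m\in\mathcal P^N$, $x\in\mathcal P$, and let $\alpha$ be an action function on $[0,h]$. The limiting system follows $x_s=\phi_s(x,\alpha)$. The finite system draws $U$ uniformly in $[0,h]$, plays $A=\alpha(U)$, and moves from $m$ to $M'$. We write $\mathbb E_\alpha$ for the expectation over $U$ and this move.

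**Lemma 1.** *Under (A0) to (A3),*
$$\Big|\,h\,\mathbb E_\alpha r(m,A)-\int_0^hr(x_s,\alpha(s))\,ds\,\Big|\le2K_rh\,\rho(m,x),\tag{7}$$
$$\mathbb E_\alpha\big[\rho(M',x_h)^2\big]\le e^{2\lambda h}\rho(m,x)^2.\tag{8}$$

The proof is in Section 5.1.

#### 3.2.2 Putting Things Together

Let $V_n(m)$ be the optimal value of the finite system over $n$ steps, and let $v_n(x)$ be the optimal value of the limiting system over $[0,nh]$. Each Bellman equation has two terms: the reward of the first slot, and the value of the remaining slots. Inequality (7) compares the former and (8) handles the latter. By induction we will obtain, for all $m\in\mathcal P^N$ and $x\in\mathcal P$,
$$|V_n(m)-v_n(x)|\le c_n\,\rho(m,x),\qquad c_n=K_r(e^{\lambda nh}-1).\tag{9}$$
Theorem 1 follows from the case $n=H+1$.

## 4 Applications

In the usual scaling, $I(N)=1/N$ and both $I_0(N)$ and $I_2(N)$ are $O(1/N)$. Then $B(N,0)=O(N^{-1/2})$, whereas the bounds on values in [7, Section 5.1] are of order $N^{-1/3}$. In the three examples below at most one object moves per step, and we may take $I=I_1=I_2=1/N$ and $I_0=0$.

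### 4.1 Utility Provider Pricing

In this example from [7], a provider sets a price $a\in\{0,1\}$. At each step a uniformly chosen user revises her status, and ends up subscribed if and only if $a=0$. If $z$ is the fraction of subscribers, the reward is $za$ and the limit is $\dot z=1-z-a$.

The feedback rule given in [7] has a threshold at $z=1/2$. An action function can stay close to this threshold only by switching often, and the bound of [7, Theorem 3] grows with the number of switches. The bound of Theorem 2 is $O(N^{-1/2})$ for $m=x$, however many switches there are.

### 4.2 Sharpness of the Rate

Take two states and a single action. At each step, a uniformly chosen object redraws its state with a fair coin, so that $f(m)=(\frac12,\frac12)-m$. With $r(m)=|m_1-\frac12|$, we get $v_*(m)=(1-e^{-T})\,r(m)$.

Start the objects in independent uniform states. This law is stationary, so $\mathbb E V^N_*(M^N(0))\ge T\,\mathbb E\,r(M^N(0))$. By the central limit theorem,
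$$\max_{m\in\mathcal P^N}\big(V^N_*(m)-v_*(m)\big)\ge(T-1+e^{-T})\,\mathbb E\,r(M^N(0))\sim\frac{T-1+e^{-T}}{\sqrt{2\pi N}}.$$
The order $N^{-1/2}$ therefore cannot be improved in general.

### 4.3 A Reward Discontinuous in the Action

Suppose that the objects never move, that $T=1$ and that $\mathcal A=[0,1]$. Let $r(m,a)$ be $1$ for irrational $a$ and $0$ for rational $a$. Assumptions (A0) to (A3) hold, and $\alpha(t)=t$ is optimal, with value $1$. Its grid policy plays the rational actions $k/N$ and earns $0$. Its sampled policy earns $1+1/N$, which is optimal.

## 5 Proofs

### 5.1 Proof of Lemma 1

Write $\rho=\rho(m,x)$, which is at least $\|m-x\|$ and at least $\varepsilon$. For $s\le h$ we have $\|x_s-x\|\le L_2h\le\varepsilon$, so $\|m-x_U\|\le2\rho$. Since $U$ is uniform,
$$\int_0^hr(x_s,\alpha(s))\,ds=h\,\mathbb E_\alpha r(x_U,A),\qquad x_h-x=h\,\mathbb E_\alpha f(x_U,A).\tag{10}$$
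The first identity and the Lipschitz bound on $r$ give (7).

Let $W=(M'-m)-(x_h-x)$. By the second identity, (A2) and (A3),
$$\|\mathbb E_\alpha W\|=\big\|\mathbb E_\alpha[F^N(m,A)-hf(x_U,A)]\big\|\le hI_0(N)+2Kh\rho\le(2K+1)h\rho.$$
By (4) and the triangle inequality in $L^2$,
$$\mathbb E_\alpha\|W\|^2\le\big(\sqrt{2hI_2(N)}+L_2h\big)^2\le h\varepsilon^2\le h\rho^2.$$
As $M'-x_h=(m-x)+W$, expanding the square gives
$$\mathbb E_\alpha\big[\rho(M',x_h)^2\big]=\rho^2+2\langle m-x,\mathbb E_\alpha W\rangle+\mathbb E_\alpha\|W\|^2\le\big(1+(4K+3)h\big)\rho^2\le e^{2\lambda h}\rho^2.\qquad\square$$

### 5.2 Proof of Theorem 1

We have $V_0=0$ and $v_0=0$. With suprema over the action functions on $[0,h]$,
$$V_{n+1}(m)=\sup_\alpha\ \mathbb E_\alpha\big[h\,r(m,A)+V_n(M')\big],\tag{11}$$
$$v_{n+1}(x)=\sup_\alpha\Big[\int_0^hr(x_s,\alpha(s))\,ds+v_n(x_h)\Big].\tag{12}$$
Indeed, the Bellman equation on a finite state space [14, Chapter 4] reads $V_{n+1}(m)=\sup_a\mathbb E_{m,a}[h\,r(m,a)+V_n(M')]$. An average over actions cannot exceed this supremum, and every single action is obtained from a constant $\alpha$. This gives (11). Equation (12) holds because action functions can be cut and concatenated at time $h$.

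Inequality (9) is trivial for $n=0$. Suppose that it holds for $n$. By the Cauchy–Schwarz inequality and (8), for every $\alpha$,
$$\big|\mathbb E_\alpha V_n(M')-v_n(x_h)\big|\le c_n\,\mathbb E_\alpha\rho(M',x_h)\le c_ne^{\lambda h}\rho(m,x).$$
Adding (7), we see that the expressions maximized in (11) and (12) differ, for every $\alpha$, by at most
$$(2K_rh+c_ne^{\lambda h})\,\rho(m,x)\le c_{n+1}\,\rho(m,x).$$
Here we used $c_{n+1}-c_ne^{\lambda h}=K_r(e^{\lambda h}-1)\ge2K_rh$. Their suprema differ by no more, which proves (9) for $n+1$.

Finally, $V^N_*=V_{H+1}$ and $T<(H+1)h\le T+h$. Restricting or extending action functions shows that $|v_{H+1}(x)-v_*(x)|\le h\|r\|_\infty$. Since $c_{H+1}\le K_re^{\lambda(T+1)}$ and $\rho(m,x)\le\|m-x\|+\varepsilon$, we obtain (6). This bound is deterministic, so taking $m=M^N(0)$ and $x=m_0$ gives both modes of convergence. $\square$

### 5.3 Proof of Theorem 2

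Let $x_t=\phi_t(x,\alpha)$ and $\rho_k=\rho(M^N(k),x_{kh})$. Lemma 1 applies to slot $k$, conditionally on $M^N(0),\dots,M^N(k)$. By (8), the sequence $Y_k=e^{-2\lambda kh}\rho_k^2$ is a nonnegative supermartingale. In particular, $\mathbb E\rho_k\le e^{\lambda kh}\rho_0$. Summing (7) over the slots, and accounting for the interval $[T,(H+1)h]$, we get
$$|\widetilde V^N_\alpha(m)-v_\alpha(x)|\le2K_rh\sum_{k=0}^He^{\lambda kh}\rho_0+h\|r\|_\infty\le c_{H+1}\rho_0+h\|r\|_\infty\le B(N,\|m-x\|).$$

For $t\in[kh,(k+1)h]$, the point $x_t$ is within $\varepsilon$ of both $x_{kh}$ and $x_{(k+1)h}$, and $\hat M^N(t)$ is a convex combination of $M^N(k)$ and $M^N(k+1)$. Hence $\|\hat M^N(t)-x_t\|\le2\max(\rho_k,\rho_{k+1})$. The event in the theorem thus implies $\max_{k\le H+1}Y_k>b$, where $b=e^{-2\lambda(T+1)}\eta^2/4$. By the maximal inequality for nonnegative supermartingales, its probability is at most $Y_0/b$, which is the stated bound. $\square$

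### 5.4 Proof of Corollary 3

Part (i) follows by adding the bounds on values in Theorems 1 and 2, with $x=m_0$.

For (ii), let $\alpha^N(t)=\alpha(h\lfloor t/h\rfloor)$ on $[0,T]$. The sampled policy of $\alpha^N$ is almost surely the grid policy of $\alpha$. By Theorem 2,
$$|V^N_\alpha(m)-v_{\alpha^N}(m_0)|\le B(N,\|m-m_0\|).$$
Now $\alpha^N(t)\to\alpha(t)$ for all but finitely many $t$, and $\mathcal A$ is bounded. By (A3) and Grönwall's lemma,
$$\sup_{t\le T}\|\phi_t(m_0,\alpha^N)-\phi_t(m_0,\alpha)\|\le Ke^{KT}\int_0^Td(\alpha^N(t),\alpha(t))\,dt\longrightarrow0.$$
The reward is bounded, Lipschitz in the state and continuous in the action, so $v_{\alpha^N}(m_0)\to v_\alpha(m_0)$ by dominated convergence. This proves the first claim, and the second follows from Theorem 1. $\square$

## 6 Conclusion and Perspectives

Once both Bellman equations are written over the same set of controls, the convergence of optimal values reduces to a first and a second moment bound for one step. The proof of Theorem 1 uses neither the compactness of $\mathcal A$ nor any continuity in the action. The number of states enters the bound only through the constants in the assumptions.

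As in [7], the bound grows exponentially with $T$, so it gives no information on the average reward over an infinite horizon. It would be interesting to know which stability conditions allow $\rho$ to be replaced by a function that contracts in mean, up to a small additive error.
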